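\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Uneven Mapped Outputs Cost Coded Distributed Computing a Logarithmic Factor That Node Cooperation Removes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers wireless MapReduce at high SNR, where each of $K$ nodes maps a fixed fraction $\gamma$ of a dataset and at most $L=o(K)$ nodes transmit at a time. Coding speeds up the shuffling phase by a factor $t=K\gamma$ when all intermediate values have the same size. Parrinello, Lampiris and Elia pointed out that unequal sizes erode this gain, and proposed node grouping to average them out. We determine the worst-case cost of unevenness when the dataset is assigned before the sizes are known, all nodes have equal reduce loads, and one value can be up to $\Delta$ times the average, where $K\geq\Delta\to\infty$. Over all assignments and all shuffling schemes, the optimal speedup is $\Theta(K\min\{1,L/\ln\Delta\})$, so order $\ln\Delta$ cooperating nodes are necessary and sufficient for a linear speedup. A linear scheme attains, asymptotically, the speedup $-K\lambda\ln(1-\gamma+\gamma e^{-1/\lambda})$, where $\lambda=L/\ln\Delta$. This is optimal among all schemes when $\lambda\to0$, and is the exact optimum of one-shot schemes when $L\to\infty$. It approaches $t$ as $\lambda\to\infty$, whereas every assignment based on groups of $L$ nodes has worst-case speedup $o(t)$. Finally, $\exp(O(\ln^2K\ln\ln K))$ packets suffice for the optimal order, and for speedup $(1-\epsilon)t$ once $L$ is a large enough multiple of $\ln\Delta$.
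\end{abstract}

\section{Introduction}

A MapReduce job \cite{dean} runs in three phases. The nodes \emph{map} their packets of the dataset into intermediate values, \emph{shuffle} these values to the nodes that need them, and \emph{reduce} them to the outputs. Coded MapReduce (CMR) \cite{cmr} maps each packet at $t=K\gamma$ of the $K$ nodes, and uses this redundancy to serve $t$ nodes with each transmission. If sending the whole mapped dataset over one link takes unit time, the shuffling delay falls from $1-\gamma$ to $(1-\gamma)/t$.

The group-based algorithm (GCMR) of Parrinello, Lampiris and Elia \cite{ple} gives identical packets to groups of $L$ nodes, which then transmit jointly. It has the same delay, and it lowers the number of packets from $t\binom Kt$ to $\frac tL\binom{K/L}{t/L}$.

\subsection{Unevenness bottleneck of distributed computing}

Both delays presume intermediate values of equal size. These sizes, however, depend on the data. In sorting, for instance, a packet whose keys are close together sends nearly all of its output to one node, even if all nodes receive equal totals. A coded transmission lasts as long as its longest component. If a value can be $\Delta$ times the average, padding all values to that size guarantees only the delay $\Delta(1-\gamma)/t$, and for $\Delta$ of order $K$ the gain is gone.

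Skewed values were raised as a concern in \cite{scalable}. The conclusion of \cite{ple} gives an example of the loss, and argues from the law of large numbers that the larger packets of GCMR will reduce it. That argument needs the destinations of the records to behave randomly. We ask what can be guaranteed without such an assumption. How much speedup survives the worst sizes, and how much of the loss can cooperation recover?

We will see that the right dependence on $\Delta$ is logarithmic, and that a logarithmic number of cooperating nodes removes it. To have this effect the cooperating nodes cannot simply be identical groups. We use their spatial dimensions to repair imperfect coding opportunities, which remain plentiful for every choice of sizes.

\subsection{Earlier work}

Unequal message lengths also arise from heterogeneous nodes, prescribed assignments, or nonuniform file popularity. The works \cite{xutao,wangwu,dengdong} design shuffles for such given instances, and \cite{graph} treats the values generated by random graphs. For equal sizes, wireless shuffling has been improved by full-duplex zero-forcing \cite{lcw,arrays} and by interference alignment \cite{halfduplex,biwigger}. We know of no earlier characterization of the delay when the assignment must cope with all sizes at once. A similar order of events, with side information fixed before an arbitrary permutation is revealed, appears in circuit complexity \cite{prs}.

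Several of our tools are borrowed. The transmission step combines cache-aided zero-forcing \cite{nma} with the linear index codes of \cite{birk,local}, and the one-shot converse uses the dimension count of \cite{nma}. The coding opportunities are found with an isoperimetric inequality of Talagrand \cite{talagrand}. The assignment with few packets takes the idea of nearly orthogonal directions from the Ruzsa--Szemer\'edi graphs of \cite{fischer}. Graphs of that type were first used to reduce subpacketization in \cite{std}.

\subsection{Computing and channel model}

An \emph{assignment} splits the dataset into $S$ equal packets and gives packet $s$ to a nonempty set $\cA_s$ of nodes. No node may map more than $\gamma S$ packets. Mapping packet $s$ produces, for each node $k$, a value $W_s^k$ that node $k$ must obtain. Let $w_{s,k}\geq0$ be its size as a fraction of the mapped dataset. We call $(w_{s,k})$ a \emph{$\Delta$-profile} if, for all $s$ and $k$,
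\begin{equation}\label{eq:profile}
\sum_{k}w_{s,k}=\frac1S,\quad \sum_{s}w_{s,k}=\frac1K,\quad w_{s,k}\leq\frac{\Delta}{SK}.
\end{equation}
Thus all map loads per packet and all reduce loads are equal, and only the pattern of the traffic is uneven. We take $2\leq\Delta\leq K$. For $\Delta=K$ the last condition follows from the first, so every balanced pattern is allowed.

The assignment is chosen first. The profile is then revealed to all nodes, and the shuffle may depend on it. The values are independent uniform strings, long enough to be divided in any proportions.

The channel is the device-to-device channel of \cite{ple}. In each channel use a scheduled set $\cT$ of at most $L$ nodes sends a vector $\mathbf x$ of power at most $P$, and each $k\notin\cT$ observes $\mathbf h_k^T\mathbf x$ plus unit Gaussian noise. The gains are constant and known to all. We assume that the channel matrix between any two disjoint sets of equally many nodes is invertible, which holds almost surely under continuous fading. Delays are taken in the limit $P\to\infty$, with a link of rate $\log P$ carrying the whole mapped dataset in unit time. The \emph{speedup} is the reciprocal of the delay.\footnote{This is the gain over uncoded shuffling in the worst case. Under the CMR assignment, and for $\Delta\geq1/(1-\gamma)$, the profile with $w_{s,k}=1/(S(K-t))$ for $k\notin\cA_s$ leaves no data in place, so its uncoded delay is $1$.}

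A general scheme may code across channel uses and may relay. In a \emph{one-shot} scheme, each channel use carries a linear combination of symbols for distinct receivers, and each symbol is coded from a single value. A receiver must isolate its symbol from that channel use alone, after subtracting the symbols of packets it has mapped. CMR and GCMR are of this type.

We write $T^*$ for the infimum over assignments, of the supremum over $\Delta$-profiles, of the least achievable delay. The same quantity for one-shot schemes is $T^*_{\rm os}$.

\subsection{Notation}

We let $[K]=\{1,\dots,K\}$, and $D(\cdot\|\cdot)$ denotes binary relative entropy in nats. The fraction $\gamma\in(0,1)$ is fixed, $t=K\gamma$ is an integer, and implied constants may depend on $\gamma$. We set $\kappa=\ln\frac1{1-\gamma}$, $\lambda=L/\ln\Delta$ and
\begin{equation}
\varphi(\lambda)=-\lambda\ln\bigl(1-\gamma+\gamma e^{-1/\lambda}\bigr).
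\end{equation}
The function $-\ln(1-\gamma+\gamma e^{-x})$ is increasing and strictly concave, and has value $0$ and slope $\gamma$ at $x=0$. Hence $\varphi$ increases strictly from $0$ to $\gamma$, while $\varphi(\lambda)/\lambda$ decreases from $\kappa$. In particular,
\begin{equation}\label{eq:scale}
\varphi(c\lambda)\geq c\,\varphi(\lambda)\qquad\text{for }0<c\leq1.
\end{equation}

\section{Main result}

Theorems~\ref{thm:law} and~\ref{thm:cut} and their corollaries hold along any sequence with $K\geq\Delta\to\infty$ and $1\leq L=o(K)$. Their lower bounds place no limit on $S$.

\begin{theorem}\label{thm:law}
(a) Under the assignment with one packet for each set of $t$ nodes, every $\Delta$-profile can be shuffled by a linear scheme with delay at most
\[
\frac{1+o(1)}{K\varphi(\lambda)}.
\]
If $L\to\infty$, the scheme is one-shot.

(b) For every assignment there is a $\Delta$-profile on which all one-shot schemes have delay at least $(1-o(1))/(K\varphi(\lambda))$.
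\end{theorem}
\begin{proof}
Part (a) is proved in Section~\ref{sec:scheme}, and part (b) in Section~\ref{sec:oneshot}.
\end{proof}

For example, with $\gamma=1/2$ and $\lambda=1/4$, $1$ and $4$, the speedup is asymptotically about $34\%$, $76\%$ and $94\%$ of $t$. The next bound applies to arbitrary schemes.

\begin{theorem}\label{thm:cut}
For every assignment there is a $\Delta$-profile on which every scheme has delay at least
\[
\frac{1-o(1)}{K}\max\Bigl\{1,\frac{\ln\Delta}{\kappa L}\Bigr\}.
\]
If the nodes form groups of $L$ that map identical packets, there is a $\Delta$-profile on which every scheme has delay at least
\[
\frac{1-o(1)}{\kappa K}\,\ln\min\Bigl\{\Delta,\frac KL\Bigr\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:cut}.
\end{proof}

Together, the two theorems locate the amount of cooperation that is needed.

\begin{corollary}
We have
\[
T^*=\Theta\Bigl(\frac1K\Bigl(1+\frac{\ln\Delta}{L}\Bigr)\Bigr),
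\]
so a worst-case speedup $\Omega(K)$ is possible if and only if $L=\Omega(\ln\Delta)$. Moreover,
\begin{align*}
T^*&=(1+o(1))\frac{\ln\Delta}{\kappa KL}&&\text{if }L=o(\ln\Delta),\\
T^*_{\rm os}&=\frac{1+o(1)}{K\varphi(\lambda)}&&\text{if }L\to\infty.
\end{align*}
\end{corollary}
\begin{proof}
Combine the theorems, using $\varphi(\lambda)\geq\varphi(1)\min\{1,\lambda\}$ and $\varphi(\lambda)\sim\kappa\lambda$ as $\lambda\to0$.
\end{proof}

They also show that the grouping of \cite{ple} cannot be made robust by a better shuffle.

\begin{corollary}
The GCMR assignment has worst-case speedup $o(t)$ under every shuffling scheme. In contrast, the worst-case speedup $(1-o(1))t$ is achievable whenever $L/\ln\Delta\to\infty$.
\end{corollary}
\begin{proof}
Use the second bound of Theorem~\ref{thm:cut}, and Theorem~\ref{thm:law}(a) with $\varphi(\lambda)\to\gamma$.
\end{proof}

The assignment of Theorem~\ref{thm:law} has exponentially many packets, which is the problem that grouping was meant to solve. Our last result shows that robustness does not require so many. A \emph{slot} is a stretch of time in which the transmitters, the precoders and the values being served stay fixed.

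\begin{theorem}\label{thm:small}
For every $\epsilon>0$ there is a constant $C=C(\gamma,\epsilon)$ such that, for all large $K$, one assignment with
\[
S\leq\exp(C\ln^2K\,\ln\ln K)
\]
has the following property. For all $L\geq1$ and $2\leq\Delta\leq K$, every $\Delta$-profile can be shuffled by a linear scheme with at most $SK$ slots and with delay at most
\[
\frac1t\Bigl(1+\epsilon+C\,\frac{\ln\Delta}{L}\Bigr).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:small}.
\end{proof}

To compare, let $L$ be of order $\ln^2K$. GCMR needs $\exp(\Theta(K/\ln^2K))$ packets to reach speedup $t$ on even data. Its assignment has speedup $O(t/\ln K)$ on the worst balanced data. Theorem~\ref{thm:small} comes arbitrarily close to $t$ on all balanced data, with quasi-polynomially many packets.

\section{Description of scheme}\label{sec:scheme}

The shuffle addresses one set $B$ of nodes at a time. Each node of $B$ is sent data from a packet that \emph{almost} all of $B$ has mapped, and the few exceptions are handled by zero-forcing. The point to establish is that each node can find such packets among those from which it needs data, whatever they are.

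\subsection{Dataset assignment and map phase}

For Theorem~\ref{thm:law} we take $S=\binom Kt$, and let $\cA_s$ run over all sets of $t$ nodes. This is the assignment of CMR. Each node maps its $\gamma S$ packets and keeps all the resulting values. Lemmas~\ref{lem:slot} and~\ref{lem:rounds} below hold for any assignment.

\subsection{Shuffle phase}

\begin{lemma}\label{lem:slot}
Let $\cT\subset B\subseteq[K]$ with $|\cT|=L'\leq L$, and let $n\geq1$. Suppose that some nodes $k\in B$ each want one symbol $x_k$ from a packet $s_k$ satisfying
\[
k\notin\cA_{s_k},\qquad \cT\subseteq\cA_{s_k},\qquad |B\setminus\cA_{s_k}|\leq nL'.
\]
Then all these symbols can be delivered in $n$ channel uses. For $n=1$ the delivery is one-shot.
\end{lemma}
\begin{proof}
For $j\in B\setminus\cT$ let $\mathbf h_j\in\mathbb C^{L'}$ be the channel from $\cT$. Choose $\mathbf c_j\in\mathbb C^n$ so that any $nL'$ or fewer of the vectors $\mathbf g_j=\mathbf c_j\otimes\mathbf h_j$ are linearly independent. For one given set of nodes this is possible: split it into $n$ parts of size at most $L'$, and give part $i$ the $i$th unit vector. Some minor is therefore a nonzero polynomial in the $\mathbf c_j$, and a generic choice works for all sets at once.

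\emph{Transmission.} Choose $\mathbf z_k\in\mathbb C^{nL'}$ with $\mathbf g_k^T\mathbf z_k=1$, and with $\mathbf g_j^T\mathbf z_k=0$ for all other $j\in B\setminus\cA_{s_k}$. The nodes of $\cT$ know all the symbols. They send the $n$ blocks of $\sum_k\mathbf z_kx_k$ in $n$ channel uses.

\emph{Decoding.} A receiver $j$ combines its observations with the coefficients $\mathbf c_j$, and obtains $\sum_k\mathbf g_j^T\mathbf z_kx_k$ plus noise. Each term with $k\neq j$ either vanishes or comes from a packet that $j$ has mapped. After subtraction, $x_j$ remains, in noise whose power does not depend on $P$.
\end{proof}

For a set $B$ of nodes and a nonempty set $\cD$ of packets, let
\[
\rho(B,\cD)=\min_{s\in\cD}|B\setminus\cA_s|.
\]
We call an assignment \emph{$(p,\ell,\beta)$-covering} if there is a random set $\cB\subseteq[K]$ such that, for every node $k$ and every $\cD$ with $|\cD|\geq\beta S$,
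\begin{equation}\label{eq:cover}
\Pr\bigl[\,k\in\cB,\ |\cB|\geq\sqrt K,\ \rho(\cB,\cD)\leq\ell\,\bigr]\geq p.
\end{equation}
The law of $\cB$ may not depend on $k$ or $\cD$. It will tell us how to divide time among the sets $B$.

\begin{lemma}\label{lem:rounds}
Let $0<\delta\leq1/2$, let $I=\{i\geq0:\delta^i>K^{-2}\}$, and put $\beta_i=\delta^{i+1}/(2\Delta)$. Suppose that for each $i\in I$ the assignment is $(p_i,\ell_i,\beta_i)$-covering, where $p_i>0$ and $\ell_i$ is a positive integer with $\ell_i^2\leq\delta\sqrt K/2$. Then every $\Delta$-profile can be shuffled with at most $SK$ slots and delay at most
\begin{equation}\label{eq:rounds}
\frac1K\sum_{i\in I}\frac{\delta^i\lceil\ell_i/L\rceil}{p_i}+\frac1{K^2}.
\end{equation}
The scheme is one-shot if all $\ell_i\leq L$.
\end{lemma}
\begin{proof}
We proceed in rounds $i\in I$. Before round $i$, each node will lack a total of at most $\delta^i/K$, which is true for $i=0$. Let $r_{s,k}\leq w_{s,k}$ be the amount of $W_s^k$ that node $k$ still lacks. It is zero if $k\in\cA_s$.

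\emph{Matching data to sets.} Take the random set $\cB$ for round $i$, and give each $B$ with $|B|\geq\sqrt K$ the capacity
\[
c_B=\Pr[\cB=B]\,\frac{\delta^i}{Kp_i}.
\]
Separately for each $k$, choose amounts $f_k(s,B)\geq0$ of maximum total, supported on pairs with $k\in B$ and $|B\setminus\cA_s|\leq\ell_i$, and subject to
\[
\sum_Bf_k(s,B)\leq r_{s,k},\qquad \sum_sf_k(s,B)\leq c_B.
\]
Let $\cD$ be the set of packets for which the first inequality is strict, and suppose that $|\cD|\geq\beta_iS$. By maximality, the second inequality is tight for each $B\ni k$ with $\rho(B,\cD)\leq\ell_i$. By \eqref{eq:cover}, the total matched is then at least $\delta^i/K\geq\sum_sr_{s,k}$. This forces $\cD=\emptyset$, a contradiction. Hence $|\cD|<\beta_iS$, and by \eqref{eq:profile} the unmatched amount is at most $\beta_i\Delta/K=\delta^{i+1}/(2K)$.

\emph{Choosing transmitters.} Put $L'=\min\{L,\ell_i\}$ and $n=\lceil\ell_i/L\rceil$, so that $nL'\geq\ell_i$. Divide $c_B$ and every $f_k(s,B)$ equally among the sets $\cT\subset B$ of size $L'$. Postpone the shares for which $\cT\not\subseteq\cA_s$. They form a fraction at most $L'\ell_i/|B|\leq\delta/2$ of each amount.

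For a given pair $(B,\cT)$, each node places its remaining shares one after another in an interval whose length is the share of $c_B$. At each point of this interval Lemma~\ref{lem:slot} applies. The round thus takes time at most $n\sum_Bc_B\leq n\delta^i/(Kp_i)$. Afterwards each node lacks at most
\[
\frac{\delta^{i+1}}{2K}+\frac\delta2\cdot\frac{\delta^i}{K}=\frac{\delta^{i+1}}K.
\]

After the last round the nodes together lack at most $K^{-2}$, which we send uncoded. This gives \eqref{eq:rounds}.

Finally, regard the durations of the slots used above as variables. Delivering each missing value in full imposes at most $SK$ linear equations. A basic solution of minimum total duration has at most $SK$ nonzero variables.
\end{proof}

\subsection{Reduce phase}

Node $k$ concatenates the pieces of each missing $W_s^k$. It now holds $W_1^k,\dots,W_S^k$ and computes its output.

\subsection{Calculation of shuffling delay}

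Let $\pi_p$ be the law of a random set that contains each element independently with probability $p$. The following is the dimension-free case of Talagrand's inequality \cite[Theorem~2.3.4]{talagrand}. We include the short induction, since we need it for all positive exponents.

\begin{lemma}[Talagrand]\label{lem:tal}
Let $\mu,\delta>0$ and $p=(e^{\delta\varphi(\mu)}-1)/(e^\delta-1)$. Let $\cF$ be a nonempty family of subsets of $[N]$ that is closed under taking subsets. For $\cB\sim\pi_p$,
\[
\mathbb E\exp\Bigl(\delta\min_{A\in\cF}|\cB\setminus A|\Bigr)\leq\pi_\gamma(\cF)^{-\mu\delta}.
\]
\end{lemma}
\begin{proof}
Put $\alpha=\mu\delta$. The case $N=0$ is trivial. For $N\geq1$, let $\cF_0$ and $\cF_1$ consist of those $A\subseteq[N-1]$ with $A\in\cF$ and $A\cup\{N\}\in\cF$, respectively. Since $\cF_1\subseteq\cF_0$, their $\pi_\gamma$-measures are $a>0$ and $ra$ for some $r\in[0,1]$. Set $z=\min\{r^{-\alpha},e^\delta\}\in[1,e^\delta]$.

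If $N\notin\cB$, we use $\cF_0$. If $N\in\cB$, we use either $\cF_1$, or $\cF_0$ at one extra unit of cost. By induction the expectation is at most $a^{-\alpha}(1-p+pz)$. On the other hand, $\pi_\gamma(\cF)=a(1-\gamma+\gamma r)$ and $r\leq z^{-1/\alpha}$. It therefore suffices to show that
\[
1-p+pz\leq(1-\gamma+\gamma z^{-1/\alpha})^{-\alpha}.
\]
The right side is concave in $z$, because its derivative $\gamma((1-\gamma)z^{1/\alpha}+\gamma)^{-\alpha-1}$ decreases. The left side is linear. Both sides equal $1$ at $z=1$, and both equal $e^{\delta\varphi(\mu)}$ at $z=e^\delta$.
\end{proof}

\begin{lemma}\label{lem:cmr}
Let $0<\delta\leq1/4$ and $0<\beta<1$, and let
\[
\ell\geq\ell_*\triangleq\Bigl\lceil\frac1\delta+\frac1{\delta^2}\ln\frac1\delta\Bigr\rceil,\qquad \mu=\frac{(1-\delta)\ell}{\ln(2/\beta)}.
\]
If $K\geq4/\delta^2$ and $\varphi(\mu)\geq4/\sqrt K$, then the CMR assignment is $((1-3\delta)\varphi(\mu),\ell,\beta)$-covering.
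\end{lemma}
\begin{proof}
Take $\cB\sim\pi_p$ with $p$ as in Lemma~\ref{lem:tal}. Note that $p\geq\delta\varphi(\mu)/(e^\delta-1)\geq(1-\delta)\varphi(\mu)$.

Given $|\cD|\geq\beta S$, let $\cF$ consist of all subsets of the sets $\cA_s$, $s\in\cD$. A set drawn from $\pi_\gamma$ has size at most $t$ with probability at least $1/2$, since an integer binomial mean is a median \cite{median}. Conditioned on any size $j\leq t$, it is distributed as a random $j$-subset of a random $t$-set, and so lies in $\cF$ with probability at least $\beta$. Hence $\pi_\gamma(\cF)\geq\beta/2$.

By Lemma~\ref{lem:tal} and Markov's inequality, with probability at least $1-\delta$,
\[
\rho(\cB,\cD)\leq\mu\ln\frac2\beta+\frac1\delta\ln\frac1\delta\leq\ell-1.
\]
Since $pK\geq2\sqrt K$, Chebyshev's inequality gives $\Pr[|\cB|<\sqrt K]\leq4/(pK)\leq\delta$. Conditioning on $k\in\cB$ amounts to adding $k$ to $\cB$, which raises $\rho$ by at most one. The probability in \eqref{eq:cover} is thus at least $p(1-2\delta)\geq(1-3\delta)\varphi(\mu)$.
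\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
Fix $\delta\leq1/4$ and take $\Delta$ large. Set
\[
n=\lceil\ell_*/L\rceil,\qquad \ell=\min\{nL,\lceil\delta^{-1}\ln\Delta\rceil\}.
\]
Then $\ell_*\leq\ell=O(\ln K)$ and $\lceil\ell/L\rceil\leq n$. We apply Lemma~\ref{lem:rounds} with every $\ell_i=\ell$. We have
\[
\ln\frac2{\beta_i}\leq(i+1)\ln\frac{4\Delta}\delta\leq\frac{(i+1)\ln\Delta}{1-\delta}.
\]
By \eqref{eq:scale}, the parameter $\mu_i$ of Lemma~\ref{lem:cmr} for $\beta=\beta_i$ satisfies
\[
\varphi(\mu_i)\geq\frac{(1-\delta)^2}{i+1}\,\varphi\Bigl(\frac{\ell}{\ln\Delta}\Bigr).
\]
As $i=O(\ln K)$, this is $\Omega(1/\ln^2K)$, so the hypotheses of both lemmas hold. Using $\sum_{i\geq0}(i+1)\delta^i=(1-\delta)^{-2}$, the delay is at most
\begin{equation}\label{eq:delay}
\frac{n}{(1-3\delta)(1-\delta)^4\,K\varphi(\ell/\ln\Delta)}+\frac1{K^2}.
\end{equation}
It remains to compare $\varphi(\ell/\ln\Delta)/n$ with $\varphi(\lambda)$.
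\begin{itemize}
\item If $n>1$, then $\ell=nL<2\ell_*$. Hence $n\lambda\to0$ and $\varphi(n\lambda)/n\sim\kappa\lambda\sim\varphi(\lambda)$.
\item If $n=1$ and $\ell=L$, the two quantities are equal.
\item If $n=1$ and $\ell<L$, then $\varphi(\ell/\ln\Delta)\geq\varphi(1/\delta)\geq\varphi(\lambda)\,\varphi(1/\delta)/\gamma$.
\end{itemize}
Since $\varphi(1/\delta)\to\gamma$ as $\delta\to0$, and $\delta$ is arbitrary, \eqref{eq:delay} gives the claimed delay. If $L\to\infty$, then eventually $n=1$ and $\ell\leq L$, and the scheme is one-shot.
\end{proof}

\subsection{Extension to few packets}\label{sec:small}

We now prove Theorem~\ref{thm:small}. Packets will be small cells of the cube $[0,1]^d$, and each node will map the cells in a half-space. We use two classical facts.
\begin{itemize}
\item[(F1)] If $\mathbf v$ is a unit vector and $\mathbf a$ is uniform in $[0,1]^d$, then $\langle\mathbf v,\mathbf a\rangle$ has density at most $\sqrt2$ \cite{ball}.
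\item[(F2)] If Borel sets $X,Y\subseteq[0,1]^d$ have volumes at least $\beta$ and $\delta$, where $0<\beta\delta<1$, then some $\mathbf a\in X$ and $\mathbf b\in Y$ satisfy $\|\mathbf a-\mathbf b\|_2^2\leq\ln\frac1{\beta\delta}$.
\end{itemize}
For (F2), recall that two sets at distance $r$ have standard Gaussian measures with product at most $e^{-r^2/4}$ \cite{maurey}. The uniform measure on the cube is the image of Gaussian measure under a $(2\pi)^{-1/2}$-Lipschitz map, so in the cube the product is at most $e^{-\pi r^2/2}$.

\paragraph{Directions}
Fix $0<\delta\leq\gamma/12$, take $K$ large, and set
\begin{gather*}
\ell(\beta)=\Bigl\lceil\frac4{\delta^2}\ln\frac1{\beta\delta}\Bigr\rceil,\qquad \beta_*=\frac{\delta}{2K^3},\\
m=\ell(\beta_*),\qquad d=\lceil2(m+1)\ln K\rceil.
\end{gather*}
Thus $m=O(\ln K)$ and $d=O(\ln^2K)$. There are unit vectors $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^d$ with
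\begin{equation}\label{eq:rip}
\Bigl\|\sum_{j\in J}\mathbf v_j\Bigr\|_2^2\leq4|J|\qquad\text{whenever }|J|\leq m.
\end{equation}
Indeed, draw their entries independently from $\{\pm d^{-1/2}\}$. A sum $Z$ of random signs, normalized to unit variance, satisfies $\mathbb Ee^{Z^2/4}\leq\sqrt2$. So \eqref{eq:rip} fails for a given nonempty $J$ with probability at most $2^{d/2}e^{-d}\leq K^{-m-1}$, and there are at most $K^m$ such sets.

It follows that, for $\beta_*\leq\beta\leq1$,
\begin{multline}\label{eq:few}
\|\mathbf e\|_2^2\leq\ln\tfrac1{\beta\delta}\\
\Longrightarrow\quad|\{j:\langle\mathbf v_j,\mathbf e\rangle>\delta\}|<\ell(\beta).
\end{multline}
Otherwise, summing over $\ell=\ell(\beta)$ such indices and using \eqref{eq:rip} would give $\ell\delta<2\sqrt\ell\,\|\mathbf e\|_2$, contrary to the definition of $\ell(\beta)$.

\paragraph{Assignment}
Cut the cube into $S=\lceil\sqrt d/\delta\rceil^d$ equal cubic cells, one for each packet. They have diameter at most $\delta$, and $\ln S=O(\ln^2K\ln\ln K)$. Choose $\tau_j$ so that the part of the cube with $\langle\mathbf v_j,\mathbf a\rangle\geq\tau_j$ has volume $\gamma-\delta$. Node $j$ maps all cells contained in this part. In addition we deal out all packets to the nodes in turn, so that no $\cA_s$ is empty. Each node then maps a fraction at most $\gamma-\delta+1/K+1/S\leq\gamma$.

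\paragraph{Covering}
For $\mathbf b$ uniform in the cube, let
\[
\cB(\mathbf b)=\{j:\langle\mathbf v_j,\mathbf b\rangle\geq\tau_j+2\delta\}.
\]
By (F1), $\Pr[k\in\cB]\geq\gamma-4\delta$ for each $k$. Let $\beta_*\leq\beta\leq1$ and $|\cD|\geq\beta S$. We claim that each of the events $\rho(\cB,\cD)>\ell(\beta)$ and $|\cB|<\sqrt K$ has probability less than $\delta$.

Suppose that the first has probability at least $\delta$. By (F2) there are a point $\mathbf b$ in this event and a point $\mathbf a$ in a cell $s\in\cD$ with $\|\mathbf a-\mathbf b\|_2^2\leq\ln\frac1{\beta\delta}$. If $j\notin\cA_s$, then $\langle\mathbf v_j,\mathbf a\rangle<\tau_j+\delta$. Every $j\in\cB(\mathbf b)\setminus\cA_s$ therefore has $\langle\mathbf v_j,\mathbf b-\mathbf a\rangle>\delta$. By \eqref{eq:few} there are fewer than $\ell(\beta)$ such $j$, a contradiction.

For the second event, let $X$ be the set of $\mathbf a$ for which at least $\gamma K/4$ indices satisfy $\langle\mathbf v_j,\mathbf a\rangle\geq\tau_j+3\delta$. By (F1) the mean number of such indices is at least $(\gamma-6\delta)K\geq\gamma K/2$, so $\vol X\geq\gamma/4$. If the event had probability at least $\delta$, then (F2) and \eqref{eq:few}, with $\gamma/4$ in place of $\beta$, would give a point $\mathbf b$ in it with $|\cB(\mathbf b)|\geq\gamma K/4-m\geq\sqrt K$. This is again a contradiction.

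The assignment is thus $(\gamma-6\delta,\ell(\beta),\beta)$-covering for all $\beta\in[\beta_*,1]$.

\paragraph{Delay}
In Lemma~\ref{lem:rounds} we have $\beta_i\geq\beta_*$, and we take $\ell_i=\ell(\beta_i)\leq m$. Since $\Delta\geq2$, we have $\ell_i\leq C'(i+1)\ln\Delta$ for a constant $C'=C'(\delta)$. Hence \eqref{eq:rounds} is at most
\[
\frac1{K(\gamma-6\delta)}\Bigl(\frac1{1-\delta}+\frac{C'\ln\Delta}{(1-\delta)^2L}\Bigr)+\frac1{K^2}.
\]
Choosing $\delta$ small in terms of $\gamma$ and $\epsilon$ proves Theorem~\ref{thm:small}. \hfill$\square$

\subsection{Example of the scheme}

Consider a slot with $B=\{1,\dots,5\}$, in which nodes $3$, $4$ and $5$ want symbols $x_3$, $x_4$ and $x_5$. Suppose that, within $B$, the corresponding packets are missed by exactly $\{3,4\}$, $\{4,5\}$ and $\{5,3\}$. No XOR of two symbols can be decoded by both of its receivers.

With $L=1$ and unit gains, Lemma~\ref{lem:slot} applies with $n=2$. Node $1$ sends $x_3-x_4$ and then $x_4+x_5$. Node $3$ decodes from the first signal, node $4$ from the second, and node $5$ from their sum. With $L=2$, nodes $1$ and $2$ jointly null $x_3$ at node $4$, $x_4$ at node $5$, and $x_5$ at node $3$, and one channel use is enough.

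\section{Lower bounds on the shuffling delay}

Both converses concentrate the needs of a few nodes on packets that are poorly known among them.

\begin{lemma}\label{lem:profile}
Let $\cU$ be a nonempty set of at most $K/2$ nodes. Suppose that each $k\in\cU$ is given a set $\cE_k$ of packets with
\[
|\cE_k|\geq S\max\{1/\Delta,\,|\cU|/K\}.
\]
Then there is a $\Delta$-profile in which all the data of each $k\in\cU$ comes from $\cE_k$.
\end{lemma}
\begin{proof}
For $k\in\cU$, put $w_{s,k}=1/(K|\cE_k|)$ for $s\in\cE_k$, and $w_{s,k}=0$ otherwise. These entries are at most $\Delta/(SK)$, and they use at most $1/S$ of each packet. Divide the rest of each packet equally among the nodes outside $\cU$. Each of those nodes receives a total of $1/K$, in entries of size at most $2/(SK)\leq\Delta/(SK)$.
\end{proof}

\subsection{Arbitrary schemes}\label{sec:cut}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
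Let the nodes form $K'=K/G$ groups of $G$ nodes with identical packets, where $G=1$ for the first claim and $G=L$ for the second. Put
\[
M=\min\{\Delta,K'\},\qquad u=\Bigl\lfloor\frac{\ln M-2\ln\ln M}{\kappa}\Bigr\rfloor,
\]
and note that $M\to\infty$. Let $\cU$ be the union of $u$ distinct groups chosen at random.

Write $a_s=|\cA_s|/K$, whose average over $s$ is at most $\gamma$. Packet $s$ is missed by all of $\cU$ with probability at least $(\max\{0,1-a_s-u/K'\})^u$. By convexity, and since $u^2/K'\to0$, the expected fraction of such packets is at least
\[
(1-\gamma-u/K')^u\geq(1-o(1))\frac{\ln^2M}M.
\]
For large $M$ this exceeds $u/M\geq\max\{1/\Delta,|\cU|/K\}$. We can therefore fix $\cU$ and apply Lemma~\ref{lem:profile}, with every $\cE_k$ equal to the set of packets missed by all of $\cU$.

Let the nodes of $\cU$ pool their observations, and reveal to them all values destined for other nodes. The values they need have total size $|\cU|/K$ and are independent of everything they know. In each channel use, the matrix from the transmitters outside $\cU$ to $\cU$ has rank at most $\min\{L,|\cU|\}$. By the cut-set bound, which allows relaying, they learn at most $\min\{L,|\cU|\}\log P+O(1)$ per use. The delay is thus at least
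\[
\frac{|\cU|}{K\min\{L,|\cU|\}}=\frac1K\max\Bigl\{1,\frac{uG}L\Bigr\}.
\]
Substituting $G=1$ and $G=L$ gives the two claims.
\end{proof}

\subsection{One-shot schemes}\label{sec:oneshot}

Suppose that a one-shot channel use serves a set $\mathcal R$ of receivers and carries a symbol from packet $s$. The precoder of that symbol is nonzero, and it is orthogonal to the channels of all other receivers that miss $s$. Any $|\cT|$ channel vectors are independent, so there are at most $L-1$ such receivers. Hence, as in \cite{nma},
\begin{equation}\label{eq:zf}
|\mathcal R\setminus\cA_s|\leq L.
\end{equation}

\begin{lemma}\label{lem:os}
Let $0<\epsilon<1$, $N=\lceil1/\epsilon\rceil$ and $c=(\epsilon/2)^N$. Let $\cU$ be a set of $u\leq K/2$ nodes, and let $\cE$ be a set of packets with $|\cA_s\cap\cU|\leq\theta u$ for all $s\in\cE$. Suppose that
\[
c|\cE|\geq S\max\Bigl\{\frac1\Delta,\frac uK\Bigr\},\qquad \eta\triangleq\theta+2\epsilon+\frac Lu<1.
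\]
Then some $\Delta$-profile requires one-shot delay at least $1/(K\eta)$.
\end{lemma}
\begin{proof}
We first set aside the nodes that have mapped nearly all of $\cE$. Let $m_k$ be the fraction of $\cE$ that node $k$ misses, and let $b_i=(\epsilon/2)^i$. For some $0\leq i<N$, at most $\epsilon u$ nodes of $\cU$ have $m_k\in[b_{i+1},b_i)$. Put
\[
\cU'=\{k\in\cU:m_k\geq b_i\},\quad \mathcal H=\{k\in\cU:m_k<b_{i+1}\}.
\]
Delete from $\cE$ the packets missed by more than $\epsilon u$ nodes of $\mathcal H$. By Markov's inequality they form a fraction at most $b_{i+1}/\epsilon=b_i/2$. Call the remaining set $\cE'$.

Each $s\in\cE'$ is missed by at least $(1-\theta-2\epsilon)u$ nodes of $\cU'$. In particular $\cU'\neq\emptyset$. Each $k\in\cU'$ misses a set $\cE_k\subseteq\cE'$ of size at least $b_i|\cE|/2\geq c|\cE|$. Apply Lemma~\ref{lem:profile} to $\cU'$ and these sets.

A channel use that serves a node of $\cU'$ carries a symbol from some $s\in\cE'$. By \eqref{eq:zf}, it leaves at least
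\[
(1-\theta-2\epsilon)u-L=(1-\eta)u\geq(1-\eta)|\cU'|
\]
nodes of $\cU'$ unserved. So at most $\eta|\cU'|$ of them are served at a time, while together they lack $|\cU'|/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$. The case $\lambda_0=0$ follows from Theorem~\ref{thm:cut}.

Otherwise fix a small $\epsilon>0$ and put $\gamma'=\gamma+\epsilon$. Call packet $s$ \emph{light} if $|\cA_s|\leq\gamma'K$. By Markov's inequality, at least $\epsilon S$ packets are light. For values $u$ and $\theta$ given below, choose a uniformly random set $\cU$ of $u$ nodes, and let $\cE=\{s:|\cA_s\cap\cU|\leq\theta u\}$.

\emph{Case $\lambda_0=\infty$.} Take $u=\lceil\sqrt{KL}\rceil$ and $\theta=\gamma+2\epsilon$. By Markov's inequality, a light packet lies in $\cE$ with probability at least $1-\gamma'/\theta\geq\epsilon$. So some $\cU$ has $|\cE|\geq\epsilon^2S$. Since $1/\Delta$, $u/K$ and $L/u$ all tend to zero, Lemma~\ref{lem:os} applies with $\eta\to\gamma+4\epsilon$. Now let $\epsilon\to0$.

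\emph{Case $0<\lambda_0<\infty$.} Take
\[
\theta=\frac{\gamma e^{-1/\lambda_0}}{1-\gamma+\gamma e^{-1/\lambda_0}},\qquad u=\Bigl\lfloor\frac{(1-\epsilon)\ln\Delta}{D(\theta\|\gamma')}\Bigr\rfloor.
\]
Then $0<\theta<\gamma$, and direct substitution gives
\begin{equation}\label{eq:dual}
\theta+\lambda_0D(\theta\|\gamma)=\varphi(\lambda_0).
\end{equation}
Let $b=\lfloor\theta u\rfloor$. For a light packet, enlarge $\cA_s$ to $\lfloor\gamma'K\rfloor$ nodes and consider the event that it meets $\cU$ in exactly $b$ nodes. This shows that
\begin{align*}
\Pr[s\in\cE]&\geq\binom ub\Bigl(\gamma'-\frac{u+1}K\Bigr)^b\Bigl(1-\gamma'-\frac uK\Bigr)^{u-b}\\
&=e^{-u(D(\theta\|\gamma')+o(1))}=\Delta^{-1+\epsilon+o(1)}.
\end{align*}
Thus some $\cU$ has $|\cE|/S\geq\epsilon\Delta^{-1+\epsilon+o(1)}$. This is much larger than $u/\Delta\geq\max\{1/\Delta,u/K\}$. Lemma~\ref{lem:os} applies with
\[
\eta\to\theta+2\epsilon+\frac{\lambda_0D(\theta\|\gamma')}{1-\epsilon}.
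\]
By \eqref{eq:dual}, the right side tends to $\varphi(\lambda_0)<1$ as $\epsilon\to0$.
\end{proof}

\section{Conclusion}

For fixed $\gamma$, large $\Delta$ and $L=o(K)$, worst-case unevenness multiplies the optimal shuffling delay by a factor of order $1+\ln\Delta/L$. The optimal order can be reached with quasi-polynomially many packets.

\subsection{Impact of cooperation on unevenness}

The logarithm has a simple source. A fraction of about $(1-\gamma)^u$ of the packets is missed by $u$ suitably chosen nodes, so a profile can deprive about $\ln\Delta/\kappa$ nodes of all side information about one another's data. Our scheme shows that, to first order, a profile can do no greater harm when $L=o(\ln\Delta)$. With $L$ transmitters, these nodes can be served $L$ at a time. Grouping gives up this advantage, because it enlarges the deprived set by the same factor $L$.

\subsection{Scope of the results}

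The guarantees are for the worst case. If records can be dealt into packets independently of their keys, and the dataset is large enough, the averaging argument of \cite{ple} applies and the profile is nearly even. Our results concern assignments that are already in place, or data for which no such independence can be assumed. We have not counted the cost of exchanging sizes and channel gains, or of computing the schedule.

Two constants remain open. For $L=\Omega(\ln\Delta)$ we have the exact constant only among one-shot schemes, and interference alignment may improve it by a factor bounded in terms of $\gamma$. We also do not know whether the exact speedup $K\varphi(\lambda)$ can be reached for bounded $\lambda$ with quasi-polynomially many packets.

\end{document}
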